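# THE EXPECTED-REWARD CRITERIA THAT ADMIT STATIONARY OPTIMAL POLICIES IN FINITE MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The discounted reward, the gain and the bias each have a performance difference formula, which yields policy iteration and a stationary optimal policy. We prove a converse for criteria that compare policies through their sequences of expected rewards. Suppose that every finite Markov decision process has a stationary policy that no stationary policy beats, from any initial distribution. Then policy iteration based on the difference formula finds such a policy. For scalar rewards, the criterion is moreover contained in one of an explicit family of lexicographic orders, indexed by lists of discount factors. No linearity, continuity, monotonicity or transitivity is assumed. The same family characterizes the complete and transitive criteria under which, from each initial state, some stationary policy is as good as all finite-memory policies. Under either hypothesis, a scalar criterion that prefers a larger gain never contradicts the Blackwell order on the reward sequences of finite Markov chains. If it is also complete, transitive and translation invariant, then on those sequences it is gain, bias, higher-order bias or Blackwell optimality.

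**Keywords:** Markov decision processes, Optimality criteria, Bias optimal, Blackwell optimal, Policy iteration

## 1. INTRODUCTION

This paper takes up two ideas of (Cao & Zhang, 2005). The first is that policy iteration for Markov decision processes (MDPs) is a consequence of a performance difference formula. The second is that the gain leaves too many ties, and that the bias should break them. The first idea has been confirmed one criterion at a time, up to the biases of all orders (Cao & Zhang, 2008). The second goes back to (Blackwell, 1962; Veinott, 1966; Veinott, 1969). We ask whether these ideas are forced. Can a criterion have stationary optimal policies for a reason other than the difference formula? Can ties in the gain be broken against the bias?

Existing characterizations start from assumptions on the criterion. Exponential discounting is derived from an additive form in (Strotz, 1955), and from continuity and separability in (Koopmans, 1960). Shakerinava *et al.* (2025) drop continuity but keep independence and a memorylessness axiom. The closest work on the bias is (Jonsson, 2023), building on (Jonsson & Voorneveld, 2018). It obtains the bias order from axioms that include a rule for compensating a postponed reward stream.

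A second line of work treats payoffs defined on sample paths. Gimbert (2007) gave a sufficient condition for stationary optimality in MDPs, and Gimbert & Zielonka (2005) gave necessary and sufficient conditions for deterministic two-player games. Kozachinskiy (2023) showed that continuous payoffs with stationary optimal policies in MDPs are multi-discounted. His continuity assumption excludes the gain and the bias.

We consider all criteria that depend only on the sequence of expected rewards, and we take the existence of stationary optimal policies in all finite MDPs as the hypothesis. The conclusions concern the reward sequences of finite Markov chains. There are three contributions.

First, the difference formula is the only source of policies that are unbeaten from all initial distributions at once. This holds for an arbitrary binary relation, and also for vector rewards (Theorem 2).

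Second, for scalar rewards we list these criteria explicitly (Theorem 3). For complete and transitive criteria we also solve the problem in which the optimal policy may depend on the initial state but must match every finite-memory policy (Theorem 4).

Third, in both scalar settings, a criterion that respects the gain, or just finite undiscounted sums, must agree with the Blackwell order whenever it expresses a strict preference (Theorem 5). In this sense the bias and its higher-order versions are the only way to refine the gain.

Section 2 fixes the model. Section 3 treats the difference formula and its converse. Section 4 proves a separation lemma and the explicit classification, and Section 5 treats a given initial state. Section 6 derives the uniqueness of bias optimality. Section 7 shows that ergodic models alone do not force it in the first setting, and Section 8 concludes.

## 2. FUNDAMENTAL THEORY

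An MDP has a finite state space $S$, finite action sets $A_s$, transition probabilities $p_a(s,j)$ and arbitrary real rewards $r(s,a)$. It may be multichain and periodic. "Stationary" always means stationary and deterministic, and $D$ is the set of such policies. A *finite-memory* policy chooses its action and updates a finite memory by a fixed, possibly randomized, rule.

The *stream* of policy $\pi$ from initial distribution $\nu$ is the sequence
$$x^{\pi,\nu}_n=E^\pi_\nu[r(X_n,A_n)],\qquad n\ge0 .$$
We write $x^{\pi,s}$ when the initial state is $s$. Let $\mathcal X$ be the set of streams of finite Markov reward chains. It contains the streams of all finite-memory policies. We identify a stream with its normalized discounted reward
$$x(z)=(1-z)\sum_{n\ge0}x_nz^n. \tag{1}$$
Thus multiplication by $z$ is a delay of one step. With $\rho=(1-z)/z$, the Laurent expansion (Puterman, 1994, Chapter 8) reads
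$$x(z)=\eta+\rho g+\rho^2w+\cdots, \tag{2}$$
where $\eta$, $g$ and $w$ are the gain, the bias and the bias offset.

**Lemma 1.** A real sequence belongs to $\mathcal X$ if and only if, for some $q\ge1$, the function $(1-z^q)\sum_n x_nz^n$ is rational and has no pole in $|z|\le1$.

*Proof.* Necessity holds because the eigenvalues of modulus one of a stochastic matrix are semisimple roots of unity.

For sufficiency, $\mathcal X$ is a vector space, since we may mix chains and scale rewards. It contains the periodic sequences. After subtracting one of these, we may assume that $x$ satisfies a linear recurrence whose characteristic polynomial $\chi(u)$ has all its roots in $|u|<1$. The remainder of $u^N$ modulo $\chi$ tends to zero. Hence, for some $N$,
$$x_{n+N}=\sum_{i<N}c_ix_{n+i}\quad(n\ge0),\qquad \sum_i|c_i|\le1 .$$
Take states $(i,\sigma)$, with $0\le i<N$ and $\sigma=\pm1$, paying $\sigma x_i$. For $i<N-1$, move from $(i,\sigma)$ to $(i+1,\sigma)$. From $(N-1,\sigma)$, move to $(i,\sigma\,\mathrm{sign}\,c_i)$ with probability $|c_i|$, and with the remaining probability to an absorbing state paying $0$. The stream from $(0,1)$ has the same first $N$ terms and the same recurrence as $x$. □

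So the elements of $\mathcal X$ are rational functions without poles on $[0,1]$. The space $\mathcal X$ contains the polynomials and is closed under multiplication by them. If $x(\beta)=0$ with $0\le\beta<1$, then $x/(z-\beta)\in\mathcal X$. For any $x\in\mathcal X$ we can give a state an action that *exits with $x$*: it pays $x_0$ and enters a separate uncontrolled chain with stream $(x_1,x_2,\dots)$.

A polynomial is called *positive* if it is strictly positive on the open interval $(0,1)$. We use the following classical fact; see (Powers & Reznick, 2000).

**Bernstein's theorem.** For all large $n$, a positive polynomial is a nonnegative combination of the polynomials $b_{n,j}=\binom nj z^j(1-z)^{n-j}$, $0\le j\le n$.

The usual statement assumes positivity on $[0,1]$. The form above follows by first removing the factors $z$ and $1-z$.

A *criterion* is any binary relation $\succ$ on $\mathcal X$, read as "is strictly better than". A criterion defined on all bounded sequences is represented by its restriction to $\mathcal X$. We study two forms of stationary optimality.

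**Definition 1.** A policy $d\in D$ is *unbeaten* if $x^{d',\nu}\succ x^{d,\nu}$ holds for no $d'\in D$ and no $\nu$. A criterion is *uniformly solvable* if every MDP has an unbeaten policy.

**Definition 2.** A criterion is *statewise solvable* if it is the strict part of a complete and transitive relation $\succeq$ with the following property. For every MDP and every state $s$, some $d\in D$ satisfies $x^{d,s}\succeq x^{\pi,s}$ for all finite-memory policies $\pi$.

## 3. PERFORMANCE DIFFERENCE AND POLICY ITERATION

In this section only, rewards lie in $\mathbb R^k$ for a fixed $k\ge1$, and criteria are relations on $\mathcal X^k$. By mixing chains, every element of $\mathcal X^k$ is a stream.

For $d\in D$, define the *advantage*
$$\Delta_d(s,a)=(1-z)r(s,a)+z\sum_jp_a(s,j)x^{d,j}-x^{d,s}\ \in\mathcal X^k .$$
It vanishes for $a=d(s)$. The sum $\sum_nz^nE^\pi_\nu[\Delta_d(X_n,A_n)]$ telescopes, which gives the standard *performance difference formula*
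$$x^{\pi,\nu}-x^{d,\nu}=\sum_{s,a}m_{s,a}\,\Delta_d(s,a),\qquad m_{s,a}(z)=\sum_nz^nP^\pi_\nu(X_n=s,A_n=a). \tag{3}$$
Each weight $m_{s,a}$ is either zero or positive on $(0,1)$. The next definition describes the orders whose signs pass through (3).

**Definition 3.** A *difference cone* is a set $C\subset\mathcal X^k\setminus\{0\}$ that is closed under addition and under multiplication by positive polynomials, and that contains $x$ or $-x$ for every $x\ne0$.

Such a cone defines a total order, in which $x$ is above $y$ when $x-y\in C$. If $\varphi$ is a positive polynomial and $x\in\mathcal X^k$, then $\varphi x\in C$ if and only if $x\in C$.

The *Policy Iteration Algorithm* for $C$ is as follows.

1. Select any $d\in D$.
2. (Policy evaluation) Compute the advantages $\Delta_d(s,a)$.
3. If no advantage lies in $C$, stop.
4. (Policy improvement) At one or more states, switch to an action whose advantage lies in $C$. Return to step 2.

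For the Blackwell order, computing with ordered rational functions is classical (Hordijk *et al.*, 1985). The usual argument applies to every difference cone.

**Theorem 1.** The algorithm stops after finitely many steps. Its last policy $d$ satisfies $x^{\pi,\nu}-x^{d,\nu}\notin C$ for every finite-memory $\pi$ and every $\nu$.

*Proof.* Let $P$ be the transition matrix of the state-memory chain of $\pi$. The polynomial $\varphi=\det(I-zP)$ is positive, and each $\varphi m_{s,a}$ is zero or a positive polynomial. Multiply (3) by $\varphi$.

If $\pi$ is obtained from $d$ in step 4, we get $x^{\pi,s}-x^{d,s}\in C\cup\{0\}$ for all $s$. The difference lies in $C$ at every switched state. Thus $\sum_sx^{d,s}$ strictly increases in the order, and no policy repeats. When the algorithm stops, all advantages lie in $-C\cup\{0\}$, and hence so does the left side of (3). □

We now prove the converse.

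**Theorem 2.** For any binary relation $\succ$ on $\mathcal X^k$, let $E=\{x-y:x\succ y\}$. The following are equivalent.

(a) The relation $\succ$ is uniformly solvable.

(b) There is no identity $\varphi_1h_1+\dots+\varphi_nh_n=0$ with $n\ge1$, $h_i\in E$ and positive polynomials $\varphi_i$.

(c) The set $E$ is contained in a difference cone.

In this case policy iteration for that cone finds a stationary policy that no finite-memory policy beats.

*Proof.* Theorem 1 gives (c)⇒(a) and the last sentence.

(b)⇒(c). The sums in (b) form a set that contains $E$, omits $0$, and is closed under addition and positive multipliers. By Zorn's lemma it extends to a maximal such set $C$. Suppose $x\neq0$ and neither $x$ nor $-x$ lies in $C$. Maximality gives $\varphi x+c=0$ and $-\varphi'x+c'=0$, with $c,c'\in C$ and $\varphi,\varphi'$ positive. Then $\varphi'c+\varphi c'=0$, a contradiction.

(a)⇒(b). We construct a linear preference from the choices that the criterion makes in all MDPs together.

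*Step 1.* Call $d\in D$ *safe* if, for every $d'\in D$, no finite sum
$$\sum_i\alpha_iz^{j_i}\big(x^{d',s_i}-x^{d,s_i}\big),\qquad \alpha_i\ge0,\ j_i\ge0,\ s_i\in S, \tag{4}$$
belongs to $E$. We claim that every MDP has a safe policy.

Otherwise, choose for each $d$ a sum (4) equal to $x_d-y_d$, where $x_d\succ y_d$. Take $R>0$ at least twice every one of the totals $\sum_i\alpha_i$, and multiply all rewards by $R$. For each $d$, add uncontrolled zero-reward paths of lengths $j_i$ leading to the states $s_i$, and one separate uncontrolled chain. Let $\nu_d$ put mass $\alpha_i/R$ at the start of the $i$th path and the remaining mass on that chain. Choose the stream of the chain so that $d$ produces exactly $y_d$ from $\nu_d$. Then $d'$ produces $x_d$.

The enlarged MDP has the same stationary policies as before, and each of them is beaten. This contradicts (a).

*Step 2.* Take countably many copies of every MDP, one MDP from each isomorphism class. A safe policy of a disjoint union restricts to a safe policy of any sub-union. By Step 1 and the compactness of a product of finite sets, we can select a policy in every copy so that the selection is safe in every finite disjoint union. For each MDP $M$, let $d_M$ be a policy that is selected in infinitely many copies of $M$.

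Let $K$ be the convex cone generated by all the elements
$$z^j\big(x^{d_M,s}-x^{d',s}\big),$$
where $j\ge0$, $M$ is any MDP, and $s$ and $d'$ are a state and a stationary policy of $M$. The terms of a finite sum can be placed in different copies, each carrying the selection $d_M$. Safety therefore gives
$$E\cap(-K)=\emptyset. \tag{5}$$
Clearly $zK\subset K$. A state that can exit with $f$ or with $0$ shows that $f\in K$ or $-f\in K$, for every $f$. In particular $E\subset K$.

*Step 3.* We show that $(1-z)K\subset K$. Given $f\in K$, let $M$ have two decision states $1$ and $2$. Each of them may exit with $f$, or move to the other with reward $0$.

Suppose $d_M$ exits at some state, say $1$. Compare it from state $1$ with the policy that moves at $1$ and exits at $2$. This gives $f-zf\in K$. If instead $d_M$ never exits, its stream is $0$, so $-f\in K$. Then $-zf\in K$, and again $f-zf\in K$.

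By Bernstein's theorem, $K$ is closed under multiplication by all positive polynomials.

*Step 4.* Suppose $\sum_i\varphi_ih_i=0$ as in (b). After cancelling common factors $z$ and $1-z$, we have $\varphi:=\sum_i\varphi_i>\delta$ on $[0,1]$ for some $\delta>0$. Since $K$ defines a complete preorder, some index $l$ satisfies $h_i-h_l\in K$ for all $i$. Hence
$$-\delta h_l=\sum_i\varphi_i(h_i-h_l)+(\varphi-\delta)h_l\in K,$$
which contradicts (5). □

## 4. DISCOUNT LISTS

From now on rewards are scalar.

**Definition 4.** A *discount list* $\lambda$ is one of the following.

- An infinite sequence of pairs $(\beta_1,\epsilon_1),(\beta_2,\epsilon_2),\dots$, with $0<\beta_i<1$ and $\epsilon_i=\pm1$. Repetitions are allowed.
- A finite sequence of $n\ge0$ such pairs, followed by a *terminal pair* $(\gamma,\epsilon)$, with $\gamma\in\{0,1\}$ and $\epsilon=\pm1$.

A list assigns a sign to each nonzero $x\in\mathcal X$. If $x(\beta_1)\ne0$, the sign is that of $\epsilon_1x(\beta_1)$. Otherwise replace $x$ by $x/(z-\beta_1)$ and pass to the next pair. At a terminal pair, take the sign of $\epsilon x(z)$ for $z\in(0,1)$ near $\gamma$. The procedure ends, because $x$ has finitely many zeros. Let $C_\lambda$ be the set of streams with positive sign.

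Each $C_\lambda$ is a difference cone. Indeed, a positive multiplier changes neither the deciding pair nor the sign. A sum of two members is decided, with positive sign, at the earlier of their deciding pairs.

Lists of distinct discount factors give the lexicographic problems used in (Feinberg & Shwartz, 1994). By (2), the list consisting only of the terminal pair $(1,+1)$ compares $(\eta,g,w,\dots)$ lexicographically. This is the *Blackwell order*, and we write $C_B$ for its cone.

The following closure properties are the ones that finite-memory policies will supply in Section 5.

**Definition 5.** A convex set $N\subset\mathcal X$ is *stable* if the following hold whenever $y\in N$ and $y+h\in N$.

(S1) $y+(z/2)h\in N$.

(S2) $y+\theta h\in N$ for some rational $\theta$ without poles on $[0,1]$ such that $\theta(0)=1$ and $\theta(1)=0$.

(S3) If $h(0)=0$, then $y+zh\in N$.

(S4) If $h(0)=0$, if $t$ and $G$ are polynomials with $0<t<G$ on $[0,1]$, and if $h/G\in\mathcal X$, then $y+(t/G)h\in N$.

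We say that $N$ *takes both signs everywhere* if it has a member that is positive and a member that is negative in each of these places: at each $\beta\in(0,1)$, just to the right of $0$, and just to the left of $1$.

**Lemma 2.** A stable set that takes both signs everywhere contains $0$.

*Proof. Step 1.* We show that $N_0=\{f\in N:f(0)=0\}$ also takes both signs everywhere. By convexity and the signs near $0$, there is some $u\in N_0$. Fix a nonzero $f\in N$. Repeated use of (S1) gives
$$f_n=f+(1-z/2)^n(u-f)\in N_0 .$$
For $\beta\in(0,1)$ we have $f_n(\beta)\to f(\beta)$, which settles the interior points.

Near $0$, either $f\in N_0$ already, or $f(0)\neq 0$ and $f_n'(0)=u'(0)+nf(0)/2$ has the sign of $f(0)$ for large $n$.

Near $1$, repeated use of (S2) gives $f+\theta_1\cdots\theta_n(u-f)\in N_0$. This differs from $f$ by $O((1-z)^n)$, so for large $n$ it has the sign of $f$ near $1$.

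*Step 2.* By (S3), $(1-z)y+zy'\in N_0$ for all $y,y'\in N_0$. Induction on $n$ gives
$$\sum_{j=0}^nb_{n,j}\,y_j\in N_0\qquad\text{for all }y_0,\dots,y_n\in N_0. \tag{6}$$
Now let $\theta_1,\dots,\theta_l$ be positive polynomials with sum $1$. For large $n$, their coefficients in the basis $b_{n,j}$ are nonnegative and sum to $1$ for each $j$. By convexity and (6),
$$\sum_i\theta_iy_i\in N_0\qquad\text{for all }y_1,\dots,y_l\in N_0. \tag{7}$$

*Step 3.* We find a member of $N_0$ that is positive on all of $(0,1)$. Choose $u_0,u_1\in N_0$ and $0<\alpha<1/4$ such that $u_0>0$ on $(0,2\alpha)$ and $u_1>0$ on $(1-2\alpha,1)$. The sets $[0,2\alpha)$ and $(1-2\alpha,1]$, together with the sets $\{\tau\in(\alpha,1-\alpha):f(\tau)>0\}$ for $f\in N_0$, form an open cover of $[0,1]$.

A partition of unity gives convex combinations $y_\tau$ of finitely many members of $N_0$, with weights continuous in $\tau\in[0,1]$, such that

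- $y_\tau(\tau)>0$ for $0<\tau<1$;
- $y_\tau=u_0$ for $\tau\le\alpha$, and $y_\tau=u_1$ for $\tau\ge1-\alpha$.

By (6), $B_n=\sum_jb_{n,j}\,y_{j/n}$ lies in $N_0$. The Bernstein polynomials of the weights converge uniformly, so $B_n(z)\to y_z(z)$ uniformly on $[0,1]$. Put $\alpha'=4^{-1/\alpha}<\alpha$. Then $B_n>0$ on $[\alpha',1-\alpha']$ for large $n$.

For $0<z\le\alpha'$ we have
$$|B_n(z)-u_0(z)|\le c_1\sum_{j>\alpha n}b_{n,j}(z)\le c_12^nz^{\alpha n}\le c_1z^{\alpha n/2},$$
while $u_0(z)\ge c_2z^m$. Here $c_1,c_2>0$ and $m$ do not depend on $n$. Thus $B_n>0$ on $(0,\alpha']$ for large $n$, and the same argument applies near $1$.

Repeating this for the opposite sign, we obtain $f_+\in N_0$ and $-f_-\in N_0$, with $f_+$ and $f_-$ positive on $(0,1)$.

*Step 4.* Write $f_+/f_-=e_+/e_-$ with coprime positive polynomials $e_\pm$. Then $G=e_++e_-$ is strictly positive on $[0,1]$. Choose polynomials $a,b$ with $ae_++be_-=1$, and set $f=af_++bf_-\in\mathcal X$. Then $f_\pm=e_\pm f$.

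Fix $\kappa>0$ with $\kappa G^2<1$ on $[0,1]$. By the Weierstrass theorem there is a polynomial $q$ with $0<(a-b)/G-q<\kappa$ on $[0,1]$. The polynomial $t=(a-b-qG)/\kappa$ then satisfies $0<t<G$ there. Applying (S4) with $y=-f_-$ and $h=Gf$ gives $(t-e_-)f\in N_0$.

Put $v_+=b+qe_+$ and $v_-=a-(q+\kappa)e_-$. Direct computation gives
$$e_-v_++e_+v_-+\kappa e_+e_-=1,\qquad v_--v_+=\kappa(t-e_-),$$
$$Gv_+=1-\kappa e_+t,\qquad Gv_-=1-\kappa e_-(G-t).$$
The second line shows that $v_\pm>0$ on $[0,1]$. By (7) and the first line, $N_0$ contains
$$e_-v_+\cdot e_+f\;+\;e_+v_-\cdot(-e_-f)\;+\;\kappa e_+e_-\cdot(t-e_-)f=0 .\qquad\square$$

**Lemma 3.** If $N$ is stable and $0\notin N$, then $N\subset C_\lambda$ for some discount list $\lambda$.

*Proof.* By Lemma 2, $N$ does not take both signs everywhere. If all its members have the same sign $\epsilon$ near an endpoint $\gamma$, use the terminal pair $(\gamma,\epsilon)$.

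Otherwise there is a pair $(\beta,\epsilon)$ with $0<\beta<1$ and $\epsilon f(\beta)\ge0$ for all $f\in N$. Make it the first pair of the list, and continue with
$$N'=\{f/(z-\beta):f\in N,\ f(\beta)=0\}.$$
This set omits $0$. It is stable, because the multipliers in (S1)–(S4) have no pole at $\beta$.

The recursion produces a finite or infinite list. Each $f\in N$ is nonzero, so it is decided at some pair, and by construction its sign there is positive. □

**Theorem 3.** The difference cones in $\mathcal X$ are exactly the cones $C_\lambda$, and different lists give different cones. A binary relation $\succ$ on $\mathcal X$ is uniformly solvable if and only if there is a discount list $\lambda$ such that
$$x\succ y\ \Longrightarrow\ x-y\in C_\lambda\qquad\text{for all }x,y\in\mathcal X.$$

*Proof.* Let $C$ be a difference cone, and let $y,y+h\in C$. If $t$ and $G-t$ are positive polynomials and $(t/G)h\in\mathcal X$, then
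$$G\,\big(y+(t/G)h\big)=(G-t)y+t(y+h)\in C,$$
so $y+(t/G)h\in C$. Hence $C$ is stable, with $\theta=1-z$ in (S2). Lemma 3 gives $C\subset C_\lambda$. Since both orders are total, $C=C_\lambda$.

Suppose two lists first differ at the $i$th pair. A suitable polynomial of degree at most one, multiplied by $\prod_{j<i}(z-\beta_j)$, receives opposite signs from them. The last assertion now follows from Theorem 2. □

## 5. OPTIMALITY FROM A GIVEN STATE

When the optimal policy may depend on the initial state, more criteria qualify. One example is the maximum of two discounted rewards. We show that the only change is that the list may depend on the better stream.

**Lemma 4.** If $\succ$ is statewise solvable, then $L=\{y:x\succ y\}$ is stable for every $x\in\mathcal X$.

*Proof.* Let $y,y+h\in L$. For each required stream we build an MDP and an initial state $s$ with two properties. The stationary policies produce only $y$ and $y+h$ from $s$, and some finite-memory policy produces the required stream. That stream is then no better than one of $y$ and $y+h$, so it lies in $L$.

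*Convexity.* Let $s$ exit with $y$ or with $y+h$, and randomize between the two actions.

*(S1) and (S2).* Let $u$ and $u'$ be the two streams, in either order. At $s$, action $B$ exits with $u'$. Action $A$ starts an uncontrolled excursion whose return time to $s$ has generating function $p(z)$. We arrange that the expected rewards $a_n$ earned before the return satisfy
$$\sum_na_nz^n=(1-p(z))\sum_nu_nz^n. \tag{8}$$
Then always using $A$ produces $u$. Using $A$ once and then $B$ produces $(1-p)u+pu'$.

For (S1), take $u=y$ and $p=z/2$. Action $A$ pays $a_0$. It then returns to $s$ with probability $1/2$, and otherwise enters a chain with stream $(2a_1,2a_2,\dots)$.

For (S2), take $u=y+h$. Choose $q\geq 1$ and $0<c<1$ such that $v(z)=(1-z^q)\sum_nu_nz^n$ has no pole in $|z|\le1/c$. Put
$$p=\frac{(1-c^q)z^q}{1-c^qz^q},\qquad \theta=1-p=\frac{1-z^q}{1-c^qz^q}.$$
By (8), $\sum_na_nc^{-n}z^n=v(z/c)/(1-z^q)$. So $(a_nc^{-n})$ is a stream, by Lemma 1. Action $A$ runs a chain with this stream, together with a counter $n\bmod q$, and multiplies its rewards by $c^{\,n\bmod q}$. At each of the times $q,2q,\dots$ the process is sent back to $s$, independently, with probability $1-c^q$. The excursion is still running at time $n$ with probability $c^{\,q\lfloor n/q\rfloor}$, so its expected reward at that time is $a_n$. Using $A$ once therefore produces $y+\theta h$.

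*(S3).* From $s$, move with probability $1/2$ to a decision state, which may wait with reward $0$ or exit with $2h/z$. Otherwise move to an uncontrolled chain. Choose that chain and the reward at $s$ so that waiting forever produces $y$. Exiting at once produces $y+h$, and waiting one step produces $y+zh$.

*(S4).* Choose $0<c<1$ such that $0<t<G$ on $[0,1/c]$. Let $\omega=(1-c)z/(1-cz)$, the generating function of a geometric delay. Bernstein's theorem on $[0,1/c]$ gives
$$t=(1-cz)^n\sum_{j=0}^n\alpha_j\omega^j,\qquad G-t=(1-cz)^n\sum_{j=0}^n\alpha'_j\omega^j,\qquad \alpha_j,\alpha'_j\ge0 .$$
Put $f=(1-cz)^nh/(zG)\in\mathcal X$ and $R=2\sum_j(\alpha_j+\alpha'_j)$.

From $s$, enter with probability $(\alpha_j+\alpha'_j)/R$ a line of $j$ zero-reward geometric delays. All lines end at one decision state, which exits with $0$ or with $Rf$. With the remaining probability $1/2$, enter an uncontrolled chain. Choose that chain and the reward at $s$ so that the first exit produces $y$.

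The second exit then produces $y+z\sum_j(\alpha_j+\alpha'_j)\omega^jf=y+h$. Consider the policy that remembers $j$ and takes the second exit with probability $\alpha_j/(\alpha_j+\alpha'_j)$. It produces $y+(t/G)h$. □

**Theorem 4.** Let $\succ$ be the strict part of a complete and transitive relation on $\mathcal X$. It is statewise solvable if and only if for every $x\in\mathcal X$ there is a discount list $\lambda(x)$ such that
$$x\succ y\ \Longrightarrow\ x-y\in C_{\lambda(x)}\qquad\text{for all }y\in\mathcal X. \tag{9}$$

*Proof.* Suppose $\succ$ is statewise solvable. By Lemma 4, the set $\{x-y:x\succ y\}$ is stable, since stability is preserved by translation and change of sign. This set omits $0$, so Lemma 3 gives (9).

Conversely, assume (9), and let $d$ be the best stationary policy from $s$. Suppose a finite-memory policy has a stream $x\succ x^{d,s}$. Then $x-x^{d',s}\in C_{\lambda(x)}$ for every $d'\in D$. This contradicts Theorem 1. □

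For a numerical performance index $U$, let $x\succ y$ mean $U(x)>U(y)$. Under a mild continuity assumption only the first pair of each list matters. Recall that $x(1)$ is the gain and $x(0)$ is the first reward.

**Corollary 1.** Let $U:\mathcal X\to\mathbb R$ be continuous along every line.

(a) $U$ is uniformly solvable if and only if $U(x)$ is a monotone function of $x(\beta)$, for a single $\beta\in[0,1]$.

(b) $U$ is statewise solvable if and only if
$$U(x)=\sup_{\beta\in[0,1],\ \epsilon=\pm1}\psi_{\beta,\epsilon}\big(\epsilon x(\beta)\big)$$
for some nondecreasing extended-real functions $\psi_{\beta,\epsilon}$.

*Proof.* Let a list begin with $(\beta,\epsilon)$, terminal or not. Then its cone contains every $f$ with $\epsilon f(\beta)>0$, and no $f$ with $\epsilon f(\beta)<0$. By Theorem 1, one stationary policy maximizes $\epsilon x^{\pi,\nu}(\beta)$ for all $\nu$. This gives sufficiency in (a), and also in (b) after exchanging the two suprema.

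For necessity in (a), let $(\beta,\epsilon)$ begin the list of Theorem 3. If $\epsilon x(\beta)\ge\epsilon y(\beta)$, then $U(x+\epsilon\delta)\ge U(y)$ for every constant $\delta>0$. Letting $\delta\to0$ gives $U(x)\geq U(y)$.

For necessity in (b), put $\psi_{\beta,\epsilon}(\tau)=\inf\{U(u):\epsilon u(\beta)\ge\tau\}$. The supremum is at most $U(x)$. Fix $c<U(x)$; we show that it is at least $c$. This is clear unless some $y$ has $U(y)<c$.

In that case, choose $x'$ strictly between $y$ and $x$ with $U(x')>c$, and let $(\beta,\epsilon)$ begin $\lambda(x')$. Every $u$ with $U(u)<U(x')$ satisfies $\epsilon u(\beta)\le\epsilon x'(\beta)$. Taking $u=y+\epsilon\delta$ with small $\delta>0$ gives $\epsilon y(\beta)<\epsilon x'(\beta)$, and hence $\epsilon x'(\beta)<\epsilon x(\beta)$. Therefore $\psi_{\beta,\epsilon}(\epsilon x(\beta))\ge U(x')>c$. □

## 6. BIAS OPTIMALITY

A list that starts inside $(0,1)$ can be continued freely. A list that starts at $1$ has no further entries. This is why the refinement of the gain is unique.

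Call a criterion *undiscounted* if it satisfies at least one of the following conditions.

(i) $x\succ y$ whenever $x$ has a larger gain than $y$.

(ii) $x\succ y$ whenever $x$ and $y$ differ in finitely many terms and $\sum_n(x_n-y_n)>0$.

**Theorem 5.** Let $\succ$ be an undiscounted criterion on $\mathcal X$ that is uniformly solvable or statewise solvable.

(a) If $x\succ y$, then $x-y\in C_B$. In particular, between streams of equal gain the criterion never prefers the smaller bias, and no finite-memory policy beats a Blackwell-optimal policy.

(b) Suppose also that $\succ$ is the strict part of a complete and transitive relation $\succeq$, and that $x\succeq y$ implies $x+u\succeq y+u$ for all $u\in\mathcal X$. Then, for some $m\in\{1,2,\dots,\infty\}$, the relation $\succeq$ is the lexicographic comparison of the first $m$ coefficients of (2). These are gain optimality ($m=1$), bias optimality ($m=2$), the higher-order bias criteria, and Blackwell optimality ($m=\infty$).

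Conversely, every criterion listed in (b) is solvable in both senses.

*Proof.* (a) Fix $x$. By Theorem 3 or Theorem 4, there is a list $\lambda$ such that $x\succ y$ implies $x-y\in C_\lambda$. Let $(\beta,\epsilon)$ be its first pair.

Let $q$ be any polynomial with $q(1)>0$. Under (i) we have $x\succ x-q$, so $q\in C_\lambda$. Under (ii) we have $x\succ x-(1-z)q$, so $(1-z)q\in C_\lambda$, and again $q\in C_\lambda$.

If $\beta<1$, we could choose such a $q$ with $\epsilon q(\beta)<0$, which is impossible. So $\beta=1$, and the choice $q=1$ gives $\epsilon=+1$. Thus $C_\lambda=C_B$.

(b) The streams indifferent to $0$ form an additive group $Z$. By (a) and completeness, $x-y\in C_B$ implies $x\succeq y$. Hence every stream outside $Z$ has the same sign under $\succeq$ as under $C_B$. If $Z=\{0\}$, we obtain the case $m=\infty$.

Otherwise, let $m$ be the least order of vanishing at $z=1$ of a nonzero member of $Z$. Take $f\in Z\cap C_B$ of that order. If $h$ vanishes at $1$ to order at least $m$, then $nf\pm h\in C_B$ for a large integer $n$. Therefore $nf\succeq h\succeq-nf$, and so $h\in Z$. Thus $Z$ consists exactly of the streams whose first $m$ coefficients in (2) vanish. Finally $m\ge1$, because an undiscounted criterion has some strict preference.

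The converse follows from Theorem 1 with $C=C_B$. □

Condition (ii) says nothing about the timing of rewards or about the long run. Together with stationary optimality, it still rules out any strict preference for receiving the same positive reward later. The implicit discounting in the bias, discussed in (Lewis & Puterman, 2001), therefore cannot be reversed by any solvable undiscounted criterion.

## 7. THE ERGODIC CASE

Call an MDP *ergodic* if every stationary policy gives an irreducible chain. If unbeaten policies are required only in ergodic MDPs, the conclusion of Theorem 5 fails.

**Lemma 5.** Let $\lambda$ be any discount list. Let $x\succ y$ mean that $x$ has the larger gain, or that the gains are equal and $x-y\in C_\lambda$. Then every ergodic MDP has an unbeaten policy.

*Proof.* In an ergodic MDP, the gain-optimal stationary policies are exactly those that attain the maximum in the optimality equation at every state (Cao & Zhang, 2005, Section 5). Restrict the MDP to the maximizing actions and apply Theorem 1 with $C_\lambda$. □

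For example, the list $(1,-1)$ gives a criterion that maximizes the gain and then *minimizes* the bias. It works in every ergodic MDP, but it fails in the multichain model of Step 3 of Theorem 2, with the constant stream $f=1$.

In that model, the policy that never exits has gain $0$ and is beaten. Any other policy exits at some state, where it has gain $1$ and bias $0$. It is beaten there by the policy that moves once and then exits, which has gain $1$ and bias $-1$. Each delay is acceptable alone, but the two together create a new recurrent class.

## 8. CONCLUSION

For criteria based on expected reward streams, policies that are unbeaten from all initial distributions exist in all finite MDPs exactly when the performance difference formula provides them. For scalar rewards, discount lists describe these criteria, and also the complete and transitive criteria that are solvable state by state. In both settings the Blackwell order is the unique most selective undiscounted criterion.

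The results concern streams generated by finite Markov chains. They do not cover criteria that depend on more than the expected rewards, such as the variance or the exponential utility. For vector rewards we have proved Theorem 2, but no explicit list and no analogue of Theorem 4. These cases, and infinite state spaces, remain open.
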